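# A short proof of semilocal convergence for Newton's method under Hölder and center-Hölder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semilocal convergence theorem of Argyros and Khattri for Newton's method under Hölder and center-Hölder conditions. One monotone quantity replaces their recurrent functions, and one inequality yields both uniqueness statements. For their first majorizing sequence, the theorem is proved under the published criteria. For their second, the published criteria are insufficient, as we show by example. There we prove the theorem, with one constant corrected, whenever the sequence is well defined and increasing, and in particular under corrected criteria.

**Keywords:** Newton's method; Banach space; Hölder continuity; majorizing sequence; semilocal convergence.

**AMS Subject Classification:** 65J15, 49M15, 47J25.

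## 1. Introduction

This note concerns the equation

$$F(x)=0, \tag{1.1}$$

where $X$ and $Y$ are Banach spaces, $D\subseteq X$ is convex, and $F:D\to Y$ is Fréchet differentiable. Starting from $x_0\in D$, Newton's method computes

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n=0,1,2,\dots. \tag{1.2}$$

A semilocal theorem deduces from data near $x_0$ that (1.2) converges to a locally unique solution. The model is Kantorovich's theorem [9], which has simple proofs due to Ortega [10] and to Ferreira and Svaiter [8]. Those proofs compare (1.2) with Newton's method for a quadratic polynomial. Under separate Hölder and center-Hölder conditions [1–3, 5], that comparison is no longer available, and the main task is to show that the majorizing sequence converges.

Argyros and Khattri [5, Theorem 3.5] approach this task with recurrent functions, a technique also used in [2]. They state four scalar lemmas, the first of which involves two families of functions, their differences and a limit function. For the argument in Banach space they refer to [4].

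We replace the four lemmas by one induction. Its main step is that a combination of step length and distance travelled cannot increase, because $u\mapsto u^p$ is concave. We then obtain uniqueness by comparing an arbitrary solution with $x_n$, which works even when the derivative at the solution is singular. Only elementary calculus and the Neumann series are used. The part of [5, Theorem 3.5] about the second majorizing sequence is false as printed, and we specify the corrections before the proof.

Section 2 records the hypotheses and these corrections. The proof is in Section 3, and the examples are in Section 4.

## 2. Preliminaries

Write $U(x_0,r)$ and $\overline U(x_0,r)$ for the open and closed balls about $x_0$. Fix $p\in(0,1]$ and $\eta,\ell_0,\ell,R>0$. We assume that $U(x_0,R)\subseteq D$, that $F'(x_0)$ has a bounded inverse, and that for all $x,y\in U(x_0,R)$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le \ell_0\|x-x_0\|^p, \tag{2.1}$$

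$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le \ell\|x-y\|^p, \tag{2.2}$$

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta. \tag{2.3}$$

Condition (2.3) is the usual meaning of $\eta$, left implicit in [5]. Put

$$a=\frac{\ell}{1+p},\qquad \rho=\ell_0^{-1/p}.$$

Both majorizing sequences of [5] have the form

$$r_0=0,\qquad d_1=\eta,\qquad r_n=r_{n-1}+d_n,\qquad d_{n+1}=\frac{a_nd_n^{1+p}}{1-\ell_0r_n^p}\qquad(n\ge1). \tag{2.4}$$

The first, $r_n=t_n$, has $a_n=a$ for all $n$. The second, $r_n=s_n$, has $a_1=\ell_0/(1+p)$ and $a_n=a$ for $n\ge2$.

We call $\{r_n\}$ *admissible* if $r_n<\rho$ for all $n$. By (2.4), this holds exactly when the sequence is well defined and increasing. It then has a limit $r^\star\le\rho$, and $d_n\to0$.

**The criteria for $\{t_n\}$.** Let $\alpha$ be the least zero in $(0,1)$ of

$$g(u)=a(u-1)+\ell_0u^{1/p}\big[(1+u^{1/p})^p-1\big].$$

It exists because $g(0)<0<g(1)$. For an integer $N\ge0$, the criterion is

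$$t_1,\dots,t_{N+1}<\rho,\qquad \frac{a\,d_{N+1}^p}{1-\ell_0t_{N+1}^p}\le\alpha^{1/p}. \tag{T}$$

Lemma 3.1 ($N=0$) and Lemma 3.3 (any $N$) of [5] assume (T) together with $\alpha^{1/p}\le1-d_{N+1}/\rho$. We shall not need the latter inequality.

**The criteria for $\{s_n\}$.** For an integer $N\ge0$ and an arbitrary $\alpha\in(0,1)$, our criterion is

$$s_1,\dots,s_{N+1}<\rho,\qquad \max\{A,B\}\le\alpha^{1/p}, \tag{S}$$

where

$$A=\frac{a\,d_{N+2}^p}{1-\ell_0s_{N+2}^p},\qquad B=a\alpha\, d_{N+2}^p+\ell_0\alpha^{1/p}\Big(s_{N+1}+\frac{d_{N+2}}{1-\alpha^{1/p}}\Big)^p.$$

The bound on $B$ forces $s_{N+2}<\rho$, so the denominator of $A$ is positive.

Our treatment of $\{s_n\}$ corrects [5] in three places.

1. For $N=0$, condition (3.19) of [5] reads $\min\{A,B'\}\le\alpha^{1/p}$. Here $B'\ge B$ is obtained from $B$ by replacing $1/(1-\alpha^{1/p})$ with the larger factor $(1+p)/(1-\alpha^p)$. The proof in [5] uses both bounds, and with the minimum the theorem is false (Example 4.2). With the maximum, the condition implies (S).

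2. For $N\ge1$, Lemma 3.4 of [5] substitutes $s_{N+1}-s_N$ for $\eta$ in that condition. This omits the distance already travelled, and the result is false even with the maximum (Example 4.3). Criterion (S) retains that distance.

3. For $\{s_n\}$ and $n=0$, the estimate (3.28) of [5] needs $\ell_0$ in place of $\ell$. Otherwise its middle term exceeds $s_2-s_1$ whenever $\ell>\ell_0$ and $\|x_1-x_0\|=\eta$. The coefficient $a_1$ makes this change in (3.3) below.

## 3. Semilocal convergence analysis

We need one result on majorizing sequences.

**Lemma 3.1.** *If (T) holds for some $N$, then $\{t_n\}$ is admissible. If (S) holds for some $N$ and $\alpha$, then $\{s_n\}$ is admissible.*

*Proof.* Let $m=N+1$ under (T) and $m=N+2$ under (S), so that $a_n=a$ for $n\ge m$. Put $q=\alpha^{1/p}$ and

$$V_n=a\,d_n^p+q\ell_0r_n^p.$$

If $n\ge m$ and $V_n\le q$, then $0<a\,d_n^p\le q(1-\ell_0r_n^p)$, and hence

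$$r_n<\rho,\qquad 0<d_{n+1}\le q\,d_n. \tag{3.1}$$

It therefore suffices to prove $V_n\le q$ for all $n\ge m$. Each criterion gives $V_m\le q$. Suppose that $V_m,\dots,V_n\le q$.

Assume (T). Increments of the concave function $u^p$ over intervals of equal length do not increase from left to right. Since $r_n\ge d_n$, this gives

$$r_{n+1}^p-r_n^p\le(r_n+qd_n)^p-r_n^p\le(d_n+qd_n)^p-d_n^p. \tag{3.2}$$

Consequently

$$V_{n+1}-V_n\le\Big(a(q^p-1)+q\ell_0\big[(1+q)^p-1\big]\Big)d_n^p=g(\alpha)\,d_n^p=0.$$

Assume (S) instead. By (3.1), $d_{n+1}\le qd_m$ and $r_{n+1}\le r_{m-1}+d_m/(1-q)$. Thus $V_{n+1}\le B\le q$. $\square$

We can now prove the main theorem for both sequences at once.

**Theorem 3.2.** *Let $F$ satisfy the assumptions (2.1)–(2.3) of Section 2. Let $\{r_n\}$ be $\{t_n\}$ under (T), or $\{s_n\}$ under (S), or, more generally, either sequence whenever it is admissible. Suppose that $\overline U(x_0,r^\star)\subseteq U(x_0,R)$.*

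*Then the iterates (1.2) are well defined, stay in $\overline U(x_0,r^\star)$, and converge to a point $x^\star$ which is the only solution of (1.1) in that ball. For every $n\ge0$,*

$$\|x_{n+2}-x_{n+1}\|\le\frac{a_{n+1}\|x_{n+1}-x_n\|^{1+p}}{1-\ell_0\|x_{n+1}-x_0\|^p}\le r_{n+2}-r_{n+1}, \tag{3.3}$$

$$\|x_n-x^\star\|\le r^\star-r_n. \tag{3.4}$$

*If, in addition, $0\le R_0\le R$ and*

$$\ell_0\int_0^1\big(\theta r^\star+(1-\theta)R_0\big)^p\,d\theta<1, \tag{3.5}$$

*then $D\cap\overline U(x_0,R_0)$ contains no solution other than $x^\star$.*

*Proof.* By Lemma 3.1, $\{r_n\}$ is admissible in every case. Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the iterates nor the solutions, so we assume $F'(x_0)=I$.

*Convergence.* We show by induction that

$$\|x_n-x_0\|\le r_n,\qquad \|F(x_n)\|\le(1-\ell_0r_n^p)\,d_{n+1}. \tag{3.6}$$

For $n=0$ this is (2.3). If (3.6) holds for $n$, then $\|I-F'(x_n)\|\le\ell_0\|x_n-x_0\|^p<1$ by (2.1). The Neumann series shows that $F'(x_n)$ is invertible, with

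$$\|F'(x_n)^{-1}\|\le\frac1{1-\ell_0\|x_n-x_0\|^p}\le\frac1{1-\ell_0r_n^p}. \tag{3.7}$$

So $h=x_{n+1}-x_n$ is defined, $\|h\|\le d_{n+1}$, and $\|x_{n+1}-x_0\|\le r_{n+1}$. Since $F(x_n)+F'(x_n)h=0$,

$$\|F(x_{n+1})\|=\Big\|\int_0^1\big[F'(x_n+\theta h)-F'(x_n)\big]h\,d\theta\Big\|\le a_{n+1}\|h\|^{1+p}\le(1-\ell_0r_{n+1}^p)\,d_{n+2}. \tag{3.8}$$

The first inequality uses (2.2), or (2.1) when $n=0$ and the sequence is $\{s_n\}$. The second uses (2.4). This completes the induction.

Multiplying (3.8) by (3.7) at index $n+1$ gives (3.3). Since $\|x_{n+1}-x_n\|\le r_{n+1}-r_n$, the iterates converge to some $x^\star\in\overline U(x_0,r^\star)$ satisfying (3.4). By (3.6) and continuity, $F(x^\star)=0$.

*Uniqueness.* Let $y\in D$ be a solution with $\|y-x_0\|\le b$, where $b=R_0$ or $b=r^\star$. The segment from $x_n$ to $y$ lies in $U(x_0,R)$, except possibly for the endpoint $y$. The continuous map $G(x)=x-F(x)$ satisfies $\|G'(x)\|\le\ell_0\|x-x_0\|^p$ in that ball. Hence

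$$\|G(y)-G(x_n)\|\le M_n\|y-x_n\|,\qquad M_n=\ell_0\int_0^1\big(\theta r_n+(1-\theta)b\big)^p\,d\theta.$$

As $y-x_n=G(y)-G(x_n)-F(x_n)$, it follows from (3.6) that

$$(1-M_n)\,\|y-x_n\|\le(1-\ell_0r_n^p)\,d_{n+1}. \tag{3.9}$$

If $b=R_0$, then (3.5) keeps $1-M_n$ above a positive constant. So $x_n\to y$, and $y=x^\star$.

If $b=r^\star$, put $\tau=r_n/\rho\in[0,1)$. Using in turn $b\le\rho$, Bernoulli's inequality and $\tau\le\tau^p$, we get

$$\ell_0\big(\theta r_n+(1-\theta)b\big)^p\le\big(1-\theta(1-\tau)\big)^p\le1-p\theta(1-\tau)\le1-p\theta(1-\tau^p).$$

Integration gives $1-M_n\ge\frac p2(1-\ell_0r_n^p)>0$. Then (3.9) yields

$$\|y-x_n\|\le\frac2p\,d_{n+1}\longrightarrow0, \tag{3.10}$$

and again $y=x^\star$. $\square$

**Remark 3.3.** The uniqueness condition in [5] has $R$ in place of $R_0$ inside the integral, so it implies (3.5). Theorem 3.2 therefore contains everything that [5, Theorem 3.5] asserts for $\{t_n\}$.

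For $\{s_n\}$, the estimates asserted in [5] force the sequence to be well defined and increasing, that is, admissible. Since Theorem 3.2 needs only admissibility, correcting the criteria loses no case in which the published conclusion holds.

**Remark 3.4.** The induction (3.6) is the classical majorization argument [9–11], arranged as in [8] with one bound for the position and one for the residual. For $p=1$ and $\ell_0=\ell$, the bound (3.10) on $\|x^\star-x_n\|$ is also classical. The target inequality $V_n\le q$ and the geometric-series argument under (S) come from [5].

The steps we contribute are the comparison $V_{n+1}\le V_n$ through (3.2), and the derivation of both uniqueness statements from (3.9). Related ways of controlling a scalar recurrence are the first integrals of [11, §12.5] and [6], and the recurrence relations of [7].

**Remark 3.5.** Lemma 3.1 also closes a gap in [5]. The number $g_k(\alpha)$ defined in [5, (3.11)] is $V_{k+2}-V_{k+1}$, evaluated for the geometric steps $d_n=q^{n-1}\eta$. For $p<1$ and $n\ge2$, the second inequality in (3.2) is strict. Hence $g_k(\alpha)<0=g_0(\alpha)$ for $k\ge1$, whereas the argument in [5, (3.12)–(3.13)] relies on $g_k(\alpha)\ge g_0(\alpha)$.

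## 4. Numerical examples

In all three examples $X=Y=D=\mathbb R$, $x_0=0$ and

$$F(x)=\tfrac12x^2-x+\eta.$$

Conditions (2.1)–(2.3) hold for every $R$, with $p=\ell_0=\ell=1$. Thus $\rho=1$ and $s_n=t_n$. There is no solution when $\eta>1/2$.

**Example 4.1.** Let $\eta=1/2$. Then $x_n=t_n=1-2^{-n}$, criterion (T) holds with $\alpha=1/2$, and $V_n=1/2$ for every $n\ge1$. Here $x^\star=t^\star=\rho$ and $F'(x^\star)=0$. Condition (3.5) fails for every $R_0\ge t^\star$, so it cannot supply uniqueness in $\overline U(x_0,t^\star)$. Estimate (3.10) does supply it, and holds with equality.

**Example 4.2.** Let $\eta=13/25$, $N=0$ and $\alpha=3/4$. Then $\ell_0\eta<1$, $d_2=169/600$, $s_2=481/600$, and

$$A=\frac{169}{238}<\alpha.$$

The hypotheses of [5, Lemma 3.2], with the printed minimum, are satisfied. Yet $F$ has no zero.

**Example 4.3.** Let $N=3$, $\alpha=3/4$ and, for the moment, $\eta=1/2$. Then $s_1<\dots<s_4<1$ and $s_4-s_3=1/16$. Substitute $1/16$ for $\eta$ in [5, (3.19)], as [5, Lemma 3.4] prescribes. The second entry becomes

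$$\alpha\Big(\frac1{960}+\frac1{16}+\frac1{60}\Big)=\frac{77}{960}\,\alpha<\alpha.$$

The first entry is $1/2$ if it is read from the original sequence, with or without a shift of indices. It is $1/898$ if $s_1$ and $s_2$ are recomputed from $1/16$.

On each reading all the required inequalities are strict, so by continuity they persist for $\eta$ slightly larger than $1/2$. For such $\eta$ the hypotheses of [5, Lemma 3.4] hold even with the maximum, and again $F$ has no zero.

## References

1. I.K. Argyros, Concerning the convergence of Newton-like methods under weak Hölder continuity conditions, Funct. Approx. Comment. Math., 31 (2003), 7–22.
2. I.K. Argyros, Y.J. Cho, S. George, On the "terra incognita" for the Newton–Kantrovich method with applications, J. Korean Math. Soc., 51 (2014), 251–266.
3. I.K. Argyros, J.A. Ezquerro, M.A. Hernández-Verón, Á.A. Magreñán, Convergence of Newton's method under Vertgeim conditions: new extensions using restricted convergence domains, J. Math. Chem., 55 (2017), 1392–1406.
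4. I.K. Argyros, S. Hilout, Weaker conditions for the convergence of Newton's method, J. Complexity, 28 (2012), 364–387.
5. I.K. Argyros, S.K. Khattri, Some development for Newton's method under mild differentiability conditions, J. Nonlinear Anal. Optim., 5 (2014), no. 2, 81–90.
6. A. Dubin, An improved convergence theorem for the Newton method under relaxed continuity assumptions, arXiv:1503.03543.
7. J.A. Ezquerro, M.A. Hernández, On the R-order of convergence of Newton's method under mild differentiability conditions, J. Comput. Appl. Math., 197 (2006), 53–61.
8. O.P. Ferreira, B.F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.
9. L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.
10. J.M. Ortega, The Newton–Kantorovich theorem, Amer. Math. Monthly, 75 (1968), 658–660.
11. J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.
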